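# Sequential Experimentation with Many Hypotheses: The Exponent of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker runs a stream of weakly informative experiments before taking an action whose reward depends on which of $m$ hypotheses is true. For $m=2$, Araman and Caldentey solved the diffusion limit of this problem in closed form. They left general $m$ open. We determine how much computation the general problem requires, up to an additive constant in the exponent.

We give a deterministic algorithm that finds the value to within $\varepsilon$, together with an $\varepsilon$-optimal experimentation and stopping policy, in time of order $\varepsilon^{-(m-1)/2-5}$. For large $m$, this is roughly the square root of the size of an $\varepsilon$-grid of beliefs. The guarantee holds at every prior if the experiments together can move the belief in all directions. Without that condition it holds on average over priors, and in this form it extends to the non-asymptotic model.

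The exponent cannot be lowered below $(m-1)/2$: every algorithm needs order $\varepsilon^{-(m-1)/2}$ evaluations of the payoff function. Under the Exponential Time Hypothesis, an exponent linear in $m$ is necessary even with only two actions.

*Keywords:* sequential experimentation, multi-hypothesis testing, optimal stopping, controlled diffusions, approximate linear programming, curse of dimensionality

## 1. Introduction

A decision maker (DM) has to commit to an action whose reward depends on an unknown parameter $\Theta$. She may first run experiments, chosen one at a time from a menu, but waiting reduces her reward. A typical example is a seller who shows prototypes to online voters before deciding which ones to launch.

Araman and Caldentey (2021) study this problem when experiments are frequent and individually weak, and $\Theta$ has two possible values. In the diffusion limit, the DM should always use the experiment that makes her belief most volatile, and her stopping problem has an explicit solution. They identify the restriction to two hypotheses as a limitation and suggest that a version of their maximum volatility principle will survive its removal. The underlying question is how much of their simplification remains with $m$ hypotheses.

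The standard approach is dynamic programming on a grid of beliefs. A first-order method needs $\varepsilon^{-(m-1)}$ grid points for accuracy $\varepsilon$. Convexity suggests that this is wasteful, since a Lipschitz convex function of $m-1$ variables is within $\varepsilon$ of a maximum of about $\varepsilon^{-(m-1)/2}$ affine functions. The difficulty is that dynamic programming incurs a new approximation error at every step, and in the high-frequency regime the number of steps is unbounded.

We obtain three results.

First, the square-root saving can be realized (Theorem 1). The value and an $\varepsilon$-optimal policy can be computed in time of order $\varepsilon^{-(m-1)/2-5}$. The algorithm does not recurse over time. It repeatedly locates the largest violation of the optimality inequalities and corrects it locally. The list of violations, smoothed at scale $\sqrt\varepsilon$, turns out to be a near-optimal policy. The cost of smoothing is paid once, at the prior.

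Second, this exponent is optimal up to the additive constant 5 (Theorem 2). The lower bound is unconditional and uses only $m$ experiments, each with two outcomes.

Third, a large action set is not the only source of difficulty (Theorem 3). With two actions, the exponent must still grow linearly in $m$, unless the Exponential Time Hypothesis fails. The hard instances are two-hypothesis tests perturbed by a few very unlikely hypotheses.

## 2. Related Literature

The paper draws on three lines of work. The first is the sequential design of experiments, which goes back to Chernoff (1959). For many hypotheses, the available results include asymptotic optimality (Naghshvar and Javidi 2013) and approximation factors that grow with $m$ (Gan et al. 2021). Exact solutions with Brownian signals are known for two hypotheses (Araman and Caldentey 2021) and for certain Gaussian priors (Liang et al. 2022). For Bayesian stopping with no choice of experiment, AmaniHamedani et al. (2026) give approximation schemes whose running time is exponential in a power of $1/\varepsilon$.

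The second line concerns the complexity of dynamic programming. Partially observed control is PSPACE-hard (Papadimitriou and Tsitsiklis 1987; see Brice et al. 2026 for multi-environment models), which does not identify the exponent for a given $m$. Chow and Tsitsiklis (1989) give oracle lower bounds for discrete-time problems with Lipschitz data. Methods based on grids or covers of the belief space are analyzed by Lovejoy (1991) and Hsu et al. (2007). For degenerate Bellman equations with nonsmooth data, the error bounds known to us are at best of first order in the mesh (see Krylov 2005, Debrabant and Jakobsen 2013). In the worst case, these guarantees call for at least $\varepsilon^{-(m-1)}$ points. The exponent $(m-1)/2$ is classical for approximating a *given* convex function (Dudley 1974, Bronshtein 1976), and Theorem 2 adapts the packing construction from that theory.

The third line supplies our tools. Optimizing over a finite-dimensional space of supersolutions is approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003), which Han and Van Roy (2011) apply to diffusions. Its duality with occupation measures is developed by Fleming and Vermes (1989). The use of mollification for Bellman equations with constant coefficients follows Krylov (1997), and the gradient bound is that of Zinkevich (2003). Our contribution is to combine these into a method that returns a certified policy with a nearly optimal exponent. Theorem 3 uses the time change of Araman and Caldentey and the idea of a proper scoring rule (Savage 1971).

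Section 3 sets up the model and Section 4 solves it. Section 5 treats the non-asymptotic model, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 3. Model Description

The parameter $\Theta$ takes values $\theta_0,\dots,\theta_d$, where $d=m-1$, and has prior $p$. Action $a$ pays $\mathcal R(a,\Theta)\in[-1,1]$. Acting at belief $p$ is worth
$$G(p):=\max_a\sum_i p_i\,\mathcal R(a,\theta_i).$$
Time is scaled so that the discount rate is one. Never stopping pays zero, so we may assume $G\ge0$.

### 3.1 The Experimentation Process

Each experiment $e$ in a finite set $\mathscr E$ has a positive semidefinite $d\times d$ *information matrix* $M_e$. In the notation of Araman and Caldentey,
$$M_e(i,j)=\Lambda\sum_z\mathcal Q(z,e)\big(\alpha(z,e,\theta_i)-\alpha(z,e,\theta_0)\big)\big(\alpha(z,e,\theta_j)-\alpha(z,e,\theta_0)\big).$$
For $m=2$ this is their squared volatility. Every positive semidefinite matrix of rank $s$ arises from an experiment with $s+1$ outcomes.

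Choose vectors $\mu_1(e),\dots,\mu_d(e)$ with Gram matrix $M_e$, and put $\mu_0(e)=0$. While using $e$, the DM observes a Brownian motion with drift $\mu_i(e)$ if $\Theta=\theta_i$. A *policy* consists of a progressively measurable choice of experiments, a stopping time $\tau$ and a final action. It may use independent randomization.

Let $X_t\in\mathbb R^d$ be the vector of log-likelihood ratios against $\theta_0$, and let $\mathbb E_i$ denote expectation under $\theta_i$. Under $\theta_0$ and experiment $e$, the discounted generator of $X$ is
$$\mathcal H_ef:=\tfrac12\sum_{i,j}M_e(i,j)\,\partial_{ij}f-\tfrac12\sum_iM_e(i,i)\,\partial_if-f .$$
It has constant coefficients, so it commutes with convolution.

### 3.2 The Optimization Problem

For $x\in\mathbb R^d$, with the convention $x_0=0$, define
$$w(x):=\sum_{i=0}^dp_ie^{x_i},\qquad g(x):=\max_a\sum_{i=0}^dp_ie^{x_i}\mathcal R(a,\theta_i).$$
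Thus $g/w$ is $G$ evaluated at the posterior. Also $w(0)=1$ and $\mathcal H_ew=-w$. By a change of measure, the DM's value is $\Pi=v(0)$, where
$$v(x):=\sup\ \mathbb E_0\big[e^{-\tau}g(x+X_\tau)\big].$$

**Assumption 1.** For a given $\sigma\ge1$, we have $M_e(i,i)\le\sigma$ for all $e$ and $i$.

**Definition 1** (Nondegenerate Menu). The menu $\mathscr E$ is *nondegenerate* if some convex combination $\bar M$ of its information matrices satisfies $\bar M\succeq I/\sigma$.

Every experiment in a nondegenerate menu may have rank one.

The input has bit length $N$ and lists $p$ and the matrices $M_e$. The payoff is accessed through a routine that evaluates $G$. This covers listed action sets as well as implicit ones, such as the set of all assortments. Except in the proof of Theorem 3, constants $C$ and those in $O(\cdot)$ depend only on $m$ and $\sigma$. The degree of $\mathrm{poly}(N)$ is absolute.

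### 3.3 Convexity Properties

**Lemma 1.**

*(a) The functions $g+w$ and $v+w$ are convex, $0\le g\le v\le w$, and $|v(x)-v(y)|\le\sum_ip_i|e^{x_i}-e^{y_i}|$.*

*(b) Let $\eta$ and $\xi$ be random vectors, each with independent centered coordinates. Suppose each $\xi_i$ has an even density and $|\eta_i|\le\mathbb E|\xi_i|$. Then $\mathbb EF(\eta)\le\mathbb EF(\xi)$ for every convex $F$.*

## 4. Solution of the Diffusion Problem

**Theorem 1.** *There is a deterministic algorithm that returns a number $\widehat\Pi$ and a policy, with expected payoff $J$, in time*
$$C\,\mathrm{poly}(N)\,\varepsilon^{-(m-1)/2-5},$$
*counting each evaluation of $G$ as one step. Its error $\max\{|\widehat\Pi-\Pi|,\ \Pi-J\}$ is at most $\varepsilon$:*

*(i) at every prior, if the menu is nondegenerate;*

*(ii) on average over a uniformly distributed prior, for every menu.*

*(iii) With time $C\,\mathrm{poly}(N)\,\varepsilon^{-m-6}$, the error is at most $\varepsilon$ for every menu and every prior.*

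### 4.1 Spline Formulation

Fix $\varepsilon\le1/2$ and a resolution $\rho\in[\varepsilon,\sqrt\varepsilon]$. Fix a smooth even density supported in $[-1,1]$ with mean absolute value at least $1/2$. Let $\xi/\rho$ have $d$ independent coordinates with this density, and let $\varphi$ be the density of $\xi$.

Set
$$R:=\lceil3\sigma\log(2d/\varepsilon)\rceil,\qquad\Omega:=[-R,R]^d,\qquad q:=6d+26 .$$
Choose a mesh $\Delta$, the reciprocal of an integer, with
$$\tfrac14\rho\,\varepsilon^{1/(2d+8)}\le\Delta\le\tfrac12\rho\,\varepsilon^{1/(2d+8)}.$$
Let $\hat g$ and $\hat w$ be the piecewise multilinear interpolants of $g$ and $w$ on $\Delta\mathbb Z^d$. Let $b_y$, indexed by lattice points $y\in Y$, be the tensor-product B-splines of order $q$ on this lattice whose supports meet $\Omega$. For $c\in\mathbb R^Y$, put
$$f_c:=\sum_{y\in Y}c_y\,w(y)\,b_y .$$

**Lemma 2.**

*(a) We have $w\le\hat w\le(1+\rho^2)w$ and $g-\rho^2w\le\hat g\le g*\varphi+\rho^2w$.*

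*(b) There is a constant $C_0$ with the following property. If $u$ is measurable and $|u|\le w$, then for some $c\in[-C_0,C_0]^Y$, the function $f_c-u*\varphi$ and its first two derivatives are $O(\varepsilon w)$ on $\Omega$.*

### 4.2 The Algorithm

A *decision* $j$ is either an experiment or "stop". The violations of the optimality inequalities at $x\in\Omega$ are
$$\Gamma_c(x,\mathrm{stop}):=\frac{\hat g(x)-f_c(x)}{\hat w(x)},\qquad\Gamma_c(x,e):=\frac{\mathcal H_ef_c(x)}{\hat w(x)} .$$

> **Algorithm.** Let $\gamma:=\varepsilon\Delta^4$, $T:=\lceil|Y|/(\varepsilon\gamma)\rceil$ and $c_1:=0$. For $t=1,\dots,T$:
>
> 1. Find $(x_t,j_t)$ that maximizes $\Gamma_{c_t}$ to within $\varepsilon$.
> 2. Form the affine function $\lambda_t(c):=f_c(0)+\Gamma_c(x_t,j_t)$.
> 3. Let $c_{t+1}$ be $c_t-\gamma\nabla\lambda_t$, with each coordinate clipped to $[-C_0,C_0]$.
>
> Return $\widehat\Pi:=T^{-1}\sum_t\lambda_t(c_t)$ and the list $(x_t,j_t)_{t\le T}$.

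Each iteration changes only $O(1)$ coefficients. The next maximizer can therefore be found without scanning $\Omega$ again.

**Proposition 1.** *The algorithm runs in time $C\,\mathrm{poly}(N)\,\rho^{-d-4}\varepsilon^{-3}$.*

**Proposition 2.** *We have $\widehat\Pi\ge\Pi-O(\varepsilon)$.*

### 4.3 The Experimentation and Stopping Policy

Let $h:=\varepsilon\rho^4$. For each decision $j$, define
$$n_j(y):=\frac1T\sum_{t:\,j_t=j}\frac{\varphi(y-x_t)}{\hat w(x_t)} .$$

> **Policy.** Draw $\xi$ once. At each time $s=0,h,2h,\dots$, let $y=\xi+X_s$. Choose a decision at random, giving weight $n_{\rm stop}(y)$ to stopping and weight $n_e(y)/h$ to running experiment $e$ for the next period. Stop if all weights vanish. On stopping, take an action that attains $g(y)$.

The loss of this policy is controlled by a single number,
$$\beta:=\mathbb E\,v(2\xi)-v(0).$$
Up to $O(\rho^2)$, this is the value of one free and very weak signal at time zero.

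**Proposition 3.** *The payoff of the policy satisfies $J\ge2\widehat\Pi-\Pi-\beta-O(\varepsilon)$.*

**Proposition 4.** *For a nondegenerate menu, $\beta\le C\rho^2$. For every menu, the average of $\beta$ over a uniformly distributed prior is at most $C\rho^2$, and $\beta\le C\rho$ at every prior.*

The first bound has a simple explanation. A DM with a nondegenerate menu can obtain the free signal herself by experimenting for a time of order $\rho^2$. This is why resolution $\sqrt\varepsilon$ suffices.

**Remark 1.** The proof of Proposition 2 is unchanged if the DM may split each instant among several experiments. Letting $\rho=\varepsilon\to0$ shows that such mixing does not raise the value. ◇

## 5. The Non-Asymptotic Model

Suppose now that outcomes arrive at Poisson rate $k\ge1$. Each experiment has at most $\sigma$ outcomes. Outcome $z$ has probability $Q(z,e,\theta_i)$ and moves $X$ by the vector $y(z,e)$ with coordinates
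$$y_i(z,e)=\log\frac{Q(z,e,\theta_i)}{Q(z,e,\theta_0)},\qquad |y_i(z,e)|\le\frac{\sigma}{\sqrt k}.$$

**Corollary 1.** *Parts (ii) and (iii) of Theorem 1 hold in this model for every $k$, with the running times multiplied by $(1+\log k)^C$.*

The error here is measured against the exact optimum at frequency $k$, so no diffusion approximation is involved.

## 6. Lower Bounds

### 6.1 General Payoffs

The Strong Exponential Time Hypothesis (SETH) implies that, for every $\eta>0$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $2^{(1-\eta)n}$ times a polynomial in the formula length (see Impagliazzo and Paturi 2001).

**Theorem 2.** *For each $m\ge2$ there is a nondegenerate menu of $m$ two-outcome experiments, with $\sigma=m^2$, for which the following hold at the uniform prior.*

*(a) An algorithm that estimates $\Pi$ to within $\varepsilon$ for every payoff, with probability at least $2/3$, needs at least $C^{-1}\varepsilon^{-(m-1)/2}$ evaluations of $G$ in the worst case, for all small $\varepsilon$.*

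*(b) Suppose the input includes a polynomial-time program for $G$. Under SETH, no algorithm estimates $\Pi$ to within $\varepsilon$ in time $C\,\mathrm{poly}(N)\,\varepsilon^{-(m-1)/2+\eta}$, for any $\eta>0$.*

In these instances the DM is almost indifferent among her policies, except that one small region of beliefs may carry a bonus. She can steer her belief into that region with a probability that does not depend on its size. Every such region therefore affects the value.

### 6.2 Special Case: Two Actions

We use the following result of Chen et al. (2006). Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph with $D$ vertices has a clique of size $n$ in time $F(n)D^{o(n)}$, for any computable $F$.

**Theorem 3.** *Consider instances with $\sigma=2$, three-outcome experiments and two actions, in which the DM earns 1 for correctly declaring whether $\Theta=\theta_0$ and 0 otherwise. Under ETH, no algorithm estimates $\Pi$ to within $\varepsilon$ in time $F(m)(N/\varepsilon)^{o(m)}$, for any computable $F$. This remains true when all but two of the hypotheses have total prior probability below $\sqrt\varepsilon$.*

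By Theorem 1(iii), the exponent for two actions is thus of order exactly $m$, under ETH. In the hard instances the DM still wants to maximize the volatility of a scalar belief. However, the unlikely hypotheses record her past choices, and she can keep the volatility near its maximum only if those choices spell out a clique.

## 7. Conclusion

For nondegenerate menus and payoffs given by an evaluation routine, the $m$-hypothesis diffusion problem has complexity $\varepsilon^{-m/2\pm O(1)}$. Convexity halves the exponent of a belief grid. No experimentation principle can reduce the exponent for computing the value by more than a further additive constant.

The results concern exponents. The constants grow quickly with $m$, and we make no claim about practical performance. Three gaps remain: the additive constant 5, the range between $m/2$ and $m$ for degenerate menus at the worst prior, and the coefficient of $m$ when there are only two actions.

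## Appendix: Proofs

**Proof of Lemma 1.** (a) A policy has conditional payoffs $z_i=\mathbb E_i[e^{-\tau}\mathcal R(a,\theta_i)]\in[-1,1]$. A change of measure gives
$$v(x)=\sup\sum_ip_ie^{x_i}z_i, \tag{A-1}$$
where the supremum is over policies. Thus $v+w$ is a supremum of nonnegative combinations of exponentials, and so is $g+w$. The bounds follow from (A-1) and $G\ge0$.

(b) Put $a=\mathbb E|\xi_i|$. A centered variable in $[-a,a]$ is dominated in convex order by $a\,\mathrm{sign}(\xi_i)$. This equals $\mathbb E[\xi_i\mid\mathrm{sign}(\xi_i)]$, so it is dominated by $\xi_i$. Replace the coordinates one at a time. □

**Proof of Lemma 2.** (a) The multilinear interpolant of $F$ at $x$ equals $\mathbb EF(x+\eta)$, where $\eta$ has independent centered coordinates bounded by $\Delta\le\rho/2$. For convex $F$, it lies between $F$ and $F*\varphi$, by Jensen's inequality and Lemma 1(b). Apply this to $w$ and to $g+w$, and use $w*\varphi\le w\cosh\rho\le(1+\rho^2)w$.

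(b) Put $f=u*\varphi$. Since $w(x+y)\le e^{|y|_\infty}w(x)$, differentiating $\varphi$ gives
$$|D^lf|\le C\rho^{-l}w,\qquad 0\le l\le q. \tag{A-2}$$
We use the standard estimate for spline quasi-interpolation (de Boor and Fix 1973). For smooth $f$, there are coefficients $a_y$ such that, for $l\le2$,
$$|a_y|\le C\max_{i\le dq}\ \sup_{|z-y|\le C\Delta}\Delta^i|D^if(z)|,\qquad
\Big|D^l\Big(f-\sum_ya_yb_y\Big)(x)\Big|\le C\Delta^{q-l}\sup_{|z-x|\le C\Delta}|D^qf(z)| .$$
The bound (A-2) holds equally for $l\le dq$, and $\Delta\le\rho$. Hence $c_y=a_y/w(y)$ is bounded by a constant $C_0$. The error is $O(\varepsilon w)$ because $\Delta^{q-2}\rho^{-q}\le\rho^{-2}\varepsilon^3\le\varepsilon$. □

**Proof of Proposition 1.** We have $|Y|=O((R/\Delta)^d)$, so
$$T=O\big(R^d\Delta^{-d-4}\varepsilon^{-2}\big)=O\big(R^d\rho^{-d-4}\varepsilon^{-5/2}\big).$$
Tabulating $\hat g$ and $\hat w$ takes $O(|Y|)$ evaluations.

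On one lattice cell, $\Gamma_c(\cdot,j)$ is a ratio of polynomials of degree at most $dq$ in $d$ variables, with Lipschitz constant $\varepsilon^{-O(1)}$. In a fixed number of variables, solvability of a system of polynomial inequalities is decidable in polynomial time (Collins 1975). Bisection on the value, and then on the coordinates, finds an $\varepsilon/2$-maximizer on the cell in time $O(\log^C(1/\varepsilon))$.

Keep these maximizers in a heap, one for each cell and decision. Each point lies in the supports of $O(1)$ splines, so $\nabla\lambda_t$ has $O(1)$ nonzero entries. Each coefficient affects $O(1)$ cells. An iteration therefore updates $O(|\mathscr E|)$ heap entries. All logarithmic factors together are $O(\varepsilon^{-1/2})$.

It suffices to keep the tables, matrices, points and coefficients to $C\log(1/\varepsilon)$ digits. All magnitudes and the number of iterations are $\varepsilon^{-O(1)}$, so rounding adds only $O(\varepsilon)$ to the estimates below. □

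**Proof of Proposition 2.** Fix an $\varepsilon$-optimal policy. Let $\zeta$ be the first time $X$ reaches the boundary of $\Omega$.

Under each hypothesis, every coordinate of $X$ has drift at most $2\sigma$ in absolute value and variance rate at most $\sigma$. Hence $e^{-t}\sum_l\cosh(X^l_t/(3\sigma))$ is a supermartingale, and $\mathbb E_ie^{-\zeta}\le2de^{-R/(3\sigma)}\le\varepsilon$. It follows that
$$\mathbb E_0\big[e^{-\zeta}w(X_\zeta)\big]=\sum_ip_i\,\mathbb E_ie^{-\zeta}\le\varepsilon .$$
Stopping at $\tau'=\tau\wedge\zeta$ therefore loses at most $\varepsilon$. By Lemma 2(a), $\mathbb E_0[e^{-\tau'}\hat g(X_{\tau'})]\ge\Pi-3\varepsilon$.

Let $c\in[-C_0,C_0]^Y$ and $\Gamma^*=\max\Gamma_c$. Dynkin's formula gives
$$\mathbb E_0\big[e^{-\tau'}\hat g(X_{\tau'})\big]=f_c(0)+\mathbb E_0\Big[e^{-\tau'}(\hat g-f_c)(X_{\tau'})+\int_0^{\tau'}e^{-t}\mathcal H_{e_t}f_c(X_t)\,dt\Big]\le f_c(0)+\Gamma^*S,$$
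where
$$S=\mathbb E_0\Big[e^{-\tau'}\hat w(X_{\tau'})+\int_0^{\tau'}e^{-t}\hat w(X_t)\,dt\Big].$$
With $w$ in place of $\hat w$, this last expectation equals $w(0)=1$. So $S=1+O(\varepsilon)$.

Since $f_c(0)=O(1)$,
$$\Gamma^*\ge\frac{\Pi-3\varepsilon-f_c(0)}{S}\ge\Pi-f_c(0)-O(\varepsilon).$$
Thus $\lambda_t(c_t)\ge\Pi-O(\varepsilon)$ for every $t$. □

**Proof of Proposition 3.** *Step 1: the gradient bound.* Let $c\in[-C_0,C_0]^Y$. Clipping does not increase the distance to $c$, so
$$|c_{t+1}-c|^2\le|c_t-c|^2-2\gamma\big(\lambda_t(c_t)-\lambda_t(c)\big)+\gamma^2|\nabla\lambda_t|^2 .$$
The gradient has $O(1)$ nonzero entries, each $O(\Delta^{-2})$. Summing over $t$,
$$\widehat\Pi\le\frac1T\sum_t\lambda_t(c)+\frac{C_0^2|Y|}{2\gamma T}+O(\gamma\Delta^{-4})=\frac1T\sum_t\lambda_t(c)+O(\varepsilon). \tag{A-3}$$
This holds for all such $c$ at once, so $c$ may depend on the output of the algorithm.

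*Step 2: the policy's own value.* Let $u(y)=\mathbb E_0[e^{-\tau}g(y+X_\tau)]$ when the policy is run with $\xi=y$. Then $u$ is measurable and $0\le u\le w$. Let $P^e_s$ be the discounted semigroup with generator $\mathcal H_e$. Conditioning on the first decision gives, for every $y$,
$$n_{\rm stop}(y)\,(g-u)(y)+\sum_en_e(y)\,\frac{(P^e_hu-u)(y)}h=0 .$$
Put $f=u*\varphi$ and integrate over $y$. Since $\varphi$ is even and $P^e_h$ commutes with convolution,
$$\frac1T\sum_{t:\,j_t=\rm stop}\frac{(g*\varphi-f)(x_t)}{\hat w(x_t)}+\frac1T\sum_{t:\,j_t\in\mathscr E}\frac{(P_h^{j_t}f-f)(x_t)}{h\,\hat w(x_t)}=0. \tag{A-4}$$
By (A-2) and $P^e_sw\le w$,
$$\frac{P^e_hf-f}h-\mathcal H_ef=\frac1h\int_0^h(h-s)\,P^e_s\mathcal H_e^2f\,ds=O(h\rho^{-4}w)=O(\varepsilon w).$$

Take the vector $c$ that Lemma 2(b) assigns to $u$. By Lemma 2 and the last display, each $\Gamma_c(x_t,j_t)$ exceeds the corresponding summand of (A-4) by at most $O(\varepsilon)$. Hence $T^{-1}\sum_t\Gamma_c(x_t,j_t)\le O(\varepsilon)$. Now (A-3) gives
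$$\widehat\Pi\le f(0)+O(\varepsilon)=\mathbb E\,u(\xi)+O(\varepsilon). \tag{A-5}$$

*Step 3: removing the initial shift.* Given $\xi$, let $z_i$ be the conditional payoffs of the policy. Its true payoff is $\sum_ip_iz_i$. Moreover, $\sum_ip_ie^{\xi_i}z_i=u(\xi)$, and $\sum_ip_ie^{2\xi_i}z_i\le v(2\xi)$ by (A-1). The identity $1=2e^{\xi_i}-e^{2\xi_i}+(e^{\xi_i}-1)^2$ gives
$$\sum_ip_iz_i\ge2u(\xi)-v(2\xi)-4\rho^2 .$$
Average over $\xi$ and apply (A-5). □

**Proof of Proposition 4.** Suppose $\bar M=\sum_e\pi_eM_e\succeq I/\sigma$, and put $s=7\sigma\rho^2$. Running each experiment $e$ for time $s\pi_e$ leads to a Gaussian state $Z$ with covariance $s\bar M\succeq7\rho^2I$ and mean $O(s)$. Also $\mathbb Ew(Z)=1$.

The DM can then continue with a nearly optimal policy, chosen according to a fine grid of values of $Z$. Hence $\mathbb Ev(Z)\le e^sv(0)$.

Let $Z'\sim\mathcal N(0,7\rho^2I)$, so that $\mathbb E|Z_i'|\ge2\rho$. Put $F=v+w$. Lemma 1 and Jensen's inequality give
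$$\mathbb EF(2\xi)\le\mathbb EF(Z')\le\mathbb EF(Z-\mathbb EZ)\le\mathbb EF(Z)+O(s)\le v(0)+1+O(\rho^2).$$
Since $\mathbb Ew(2\xi)\ge1$, the first bound follows.

For the second bound, extend $\Pi$ from the simplex to a function on $\mathbb R_+^m$ that is homogeneous of degree one. A uniform prior is a vector of $m$ independent standard exponentials divided by their sum, and it is independent of that sum. By (A-1), the average of $v(x)$ over priors is therefore
$$\frac1m\int_{\mathbb R_+^m}\Pi(z)\prod_{i=0}^d\exp\big(-x_i-z_ie^{-x_i}\big)\,dz .$$
Because $0\le\Pi(z)\le\sum_iz_i$, this function of $x$ has second derivatives $O(1)$ on $[-2,2]^d$. As $\xi$ is centered, Taylor's formula gives the bound.

The third bound is the Lipschitz estimate in Lemma 1(a). □

**Proof of Theorem 1.** Propositions 2 and 3 give $0\le\Pi-J\le\beta+O(\varepsilon)$. Since $J\le\Pi$, they also give
$$-O(\varepsilon)\le\widehat\Pi-\Pi\le\beta/2+O(\varepsilon).$$
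So the error is at most $\beta+O(\varepsilon)$. Take $\rho=\sqrt\varepsilon$ for (i) and (ii), and $\rho=\varepsilon$ for (iii). Apply Propositions 1 and 4, and replace $\varepsilon$ by $\varepsilon/C$. In (ii), the prior may first be rounded, because $\Pi$, $\beta$ and the payoff of any fixed policy are Lipschitz in $p$. □

**Proof of Corollary 1.** The discounted generator is now
$$\mathcal H_ef(x)=k\sum_zQ(z,e,\theta_0)\big[f(x+y(z,e))-f(x)\big]-f(x).$$
It commutes with convolution and satisfies $\mathcal H_ew=-w$.

Since $\sum_zQ(z,e,\theta_0)e^{y_i(z,e)}=1$, the mean jump is $O(1/k)$ under every hypothesis. By Taylor's formula, $|\mathcal H_ef(x)|$ is at most $C$ times the $C^2$ norm of $f$ on the cube of radius $\sigma$ around $x$, uniformly in $k$. These are the only properties of $\mathcal H_e$ used in Proposition 3.

In Proposition 2, $e^{-t}\sum_l\cosh(X_t^l/C)$ is again a supermartingale for large $C$. Take $R=C\log(1/\varepsilon)$, and enlarge $\Omega$ by $\sigma$ to contain the overshoot at time $\zeta$.

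In Proposition 1, each cell splits into $O(1)$ boxes on which $\Gamma_c(\cdot,e)$ is a ratio of polynomials. Each gradient has $O(1)$ nonzero entries, and each coefficient affects $O(1)$ cells per experiment. Numbers now need $O(\log(k/\varepsilon))$ digits.

The last two bounds of Proposition 4 use only (A-1). □

**Proof of Theorem 2.** *The menu.* The signal is scalar. Experiment $0$ has $\mu_1=\dots=\mu_d=1$. Experiment $i\ge1$ is the same, except that $\mu_i=-1$.

For $y\in\mathbb R^d$, we have $y^\top(M_0+M_i)y\ge2y_i^2$. The average of the $M_e$ is therefore at least $2I/(md)$, and the menu is nondegenerate.

Write $\ell_i=e^{X^i}$. Since every $\mu_i^2=1$, the process $e^{-t}|\ell(t)|^2$ is a martingale under $\theta_0$ for every policy. Its initial value is $d$.

*Steering.* Fix $z\in[1,2]^d$. Let $W_e$ be the signal accumulated under experiment $e$. Then $X^i=S-2W_i$, where $S=\sum_eW_e-t/2$.

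For $i=1,\dots,d$, run experiment $i$ until $W_i=-\frac12\log z_i$. Then run experiment $0$ until $S=0$, and stop. Abort if any stage lasts $1/m$ or any $|W_e|$ reaches $d+2$.

Under $\theta_0$, each stage succeeds with conditional probability bounded below in terms of $d$. For the last stage, note that $S\le0$ at its start, and $S$ must reach $0$ before $W_0$ reaches $d+1$. So this policy stops by time $1$, keeps $\ell$ in a box $[0,b]^d$, and ends at $\ell=z$ with probability at least $c_1>0$. The integer $b\ge3$ and the constant $c_1$ depend only on $d$.

*The payoffs.* Let $1/\delta$ be an integer and $\mathcal Z=\{1,1+\delta,\dots,2-\delta\}^d$. Define the affine functions
$$T_z(\ell)=2z\cdot\ell-|z|^2=|\ell|^2-|\ell-z|^2 .$$
Let $\mathcal F$ be a product grid in $[0,b]^d$ that refines the grid of mesh $\delta/2$. Take it fine enough that every point of the box is within squared distance $c_1\delta^2/50$ of it. For $Z\subseteq\mathcal Z$, put
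$$g_Z=\max\Big\{\max_{z\in\mathcal F}T_z,\ \max_{z\in Z}\big(T_z+\delta^2/8\big)\Big\}.$$
This is a nonnegative maximum of affine functions with bounded coefficients. Up to a constant factor depending on $d$, it is therefore an admissible payoff $g$. We ignore that factor.

If $Z$ is empty, then $g_Z\le|\ell|^2$, and the value is at most $d$. If $z\in Z$, steering to $z$ earns at least
$$d+e^{-1}c_1\delta^2/8-c_1\delta^2/50\ \ge\ d+c_1\delta^2/50 .$$
An estimate with accuracy $\varepsilon=\delta^2/C$ thus decides whether $Z$ is empty.

*Locality.* Suppose $z\in\mathcal Z$ and $|\ell_i-z_i|\ge\delta/2$. Moving $z_i$ by $\delta/2$ toward $\ell_i$ gives a point $z'\in\mathcal F$ with $T_{z'}(\ell)\ge T_z(\ell)+\delta^2/4$. So membership of $z$ in $Z$ affects $g_Z$ only in the open cube of side $\delta$ centered at $z$. These cubes are disjoint.

(a) An evaluation reveals the membership of at most one point. Distinguishing the empty set from a uniformly random singleton therefore needs a constant fraction of $|\mathcal Z|=\delta^{-d}$ evaluations.

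(b) Given a formula with $n$ variables, pad $n$ to a multiple of $d$ and take $\delta=2^{-n/d}$. Identify $\mathcal Z$ with the assignments, and let $Z$ be the satisfying ones. To evaluate $g_Z$, round $\ell$ to the two grids and test one assignment. This takes polynomial time. The excluded running time would decide satisfiability in time $2^{(1-2\eta/d)n}$ times a polynomial. □

**Proof of Theorem 3.** All constants in this proof are absolute, and all probabilities are under $\theta_0$. Take a graph on $\{0,\dots,D-1\}$ and a clique size $2\le n\le D$. For a large constant integer $K_0$, put
$$K=K_0D^2,\qquad\kappa=K^{-21},\qquad S=n+\tbinom n2,\qquad t_0=S/K\le1/K_0 .$$
Divide $[0,t_0)$ into $S$ half-open *slots* of length $1/K$. Slot $j\le n$ belongs to *register* $j$. Each later slot belongs to one pair of registers.

*Step 1: the experiments.* The signal $(W,B)$ is two-dimensional, which corresponds to three outcomes. Each experiment has a *switch* in $\{0,\dots,n\}$. Channel $(j,1)$ is open when the switch equals $j$, and channel $(j,0)$ is open otherwise.

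Let $q_{jb}(t)$ be the time for which channel $(j,b)$ has been open, and let $Y_{jb}(t)$ be the increment of $B$ accumulated during that time. For $\omega=(j,b,\pm)$, put
$$h_\omega=\pm\frac{Y_{jb}}K-\frac{q_{jb}}{2K^2}.$$

An experiment also names a pair of registers and makes *claims*, all multiples of $K^{-9}$. It claims a time $\hat t\in[0,K]$. For each named register $j$, it claims $\hat q_{j1}\in[0,\hat t]$ and $\hat Y_{j0},\hat Y_{j1}\in[-K,K]$. We set $\hat q_{j0}=\hat t-\hat q_{j1}$. The claims define values $\hat h_\omega\in[-2,2]$ for the eight indices $\omega$ of the named registers.

The menu consists of all such experiments that obey three rules:

- If $\hat t$ is in slot $j\le n$, the switch is $0$ or $j$.
- If $\hat t\ge n/K$, the switch is $0$.
- If $\hat t$ is in the slot of the pair $\{j,j'\}$, that pair is named, and $K^2\hat q_{j1}$ and $K^2\hat q_{j'1}$ are adjacent vertices.

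There are $K^{O(1)}$ experiments.

*Step 2: the hypotheses.* These are $\theta_0$, with prior $1/2$; the $4n$ indices $\omega$, each with prior $\kappa^2/2$; and a hypothesis $*$ with the remaining mass. So $m=4n+2$.

Put $\nu_\omega=-e^{-\hat h_\omega}$ for the eight named indices, and $\nu_\omega=0$ otherwise. Put $\nu_*=\sum_{\rm named}(1-\hat h_\omega)$. The drifts are
$$\mu_*=(1+\kappa^3\nu_*,\ 0),\qquad\mu_{(j,b,\pm)}=\big(1+\kappa\nu_{(j,b,\pm)},\ \pm K^{-1}\mathbf 1\{(j,b)\text{ is open}\}\big).$$
Rounding each $\nu_\omega$ to within $\kappa$ makes the data rational and affects none of the estimates below.

Let $\psi(x)=e^x-1-x$, so that $\psi(x)\ge\min(x^2,1)/3$. Define the *penalty*
$$\phi_t=\sum_{\rm named}\psi(h_\omega-\hat h_\omega),\qquad\Phi_t=\int_0^t\phi_s\,ds .$$
The four values $h_\omega$ of any register sum to $-t/K^2$. Hence
$$\nu_*+\sum_\omega\nu_\omega e^{h_\omega}=\frac{2t}{K^2}-\phi_t. \tag{A-6}$$

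*Step 3: the volatility.* Let $L_t=2\sum_{\theta\ne\theta_0}p_\theta e^{X_t^\theta}$. Twice the payoff of a policy is $\mathbb EV$, where $V=e^{-\tau}\max(1,L_\tau)$.

Let $A_t$ be the quadratic variation of $\log L$. Then $A_t'=|\sum_\theta\pi_\theta\mu_\theta|^2$, where $\pi_\theta=2p_\theta e^{X^\theta}/L$. We always have $A_t'\in[1/2,2]$. In particular, $e^{-2t}L_t^2$ is a supermartingale and $\mathbb EV^2\le2$.

Let $\mathcal G$ be the event that all the processes $Y_{jb}$ and $\int\nu_\theta\,dW$ stay in $[-K,K]$ until time $K$. Their variance rates are bounded. By the exponential martingale inequality, $\mathcal G$ fails with probability exponentially small in $K$, under every policy.

On $\mathcal G$, for $t\le K$, we have $h_\omega\le1$ and $X^\omega-X^*=h_\omega+O(\kappa K)$. Therefore
$$\pi_\omega=\kappa^2e^{h_\omega}\big(1+O(\kappa K)\big),\qquad\pi_*=1-O(n\kappa^2).$$
By (A-6), the first coordinate of $\sum_\theta\pi_\theta\mu_\theta$ is $1+\kappa^3(2t/K^2-\phi_t)+O(\kappa^4K)$. The second is $O(\kappa^2)$. Squaring and integrating gives, on $\mathcal G$ and for $t\le K$,
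$$A_t=a(t)-2\kappa^3\Phi_t+O(K^{-82}),\qquad a(t):=t+2\kappa^3\min(t,K)^2/K^2. \tag{A-7}$$
Note that $1\le a'\le2$.

By the Dambis–Dubins–Schwarz theorem, $L_t=Z_{A_t}$, where $Z_s=\exp(\widetilde W_s-s/2)$ and $\widetilde W$ is a Brownian motion in the time-changed filtration. Define
$$J^\circ=\sup_s\ \mathbb E\big[e^{-a^{-1}(s)}\max(1,Z_s)\big],$$
where the supremum is over stopping times. This Markovian stopping value is the same in every filtration for which $\widetilde W$ is a Brownian motion, so it depends only on $K$. Clearly $J^\circ\le2$. Stopping at a small fixed time shows that $J^\circ\ge1+c_2$ for an absolute $c_2>0$.

*Step 4: the graph has a clique $v_1,\dots,v_n$.* In slot $j\le n$, set the switch to $j$ for time $v_j/K^2$. Set it to $0$ at all other times. Name the pair that the current slot requires, and claim the true values rounded down and clipped to their ranges.

These experiments are in the menu. On $\mathcal G$ we have $|h_\omega-\hat h_\omega|\le2K^{-10}$ until time $K$, so $\kappa^3\Phi_K=O(K^{-82})$.

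Take a stopping time $s\le K/2$ that attains $J^\circ$ up to an exponentially small error, and stop at $\tau=A^{-1}(s)\le K$. By (A-7), $\tau\le a^{-1}(s)+O(K^{-82})$ on $\mathcal G$. Since $a^{-1}(s)\ge s/2$ and $\mathbb E[e^{-s}Z_s^2]=1$, the Cauchy–Schwarz inequality shows that the complement of $\mathcal G$ contributes an exponentially small amount. Thus
$$2\Pi\ge J^\circ-O(K^{-82}). \tag{A-8}$$

*Step 5: the graph has no clique of size $n$.* We claim that $\Phi_{t_0}>K^{-17}$ on every path. Suppose otherwise. Then $\phi_t<K^{-13}$ outside a subset of $[0,t_0]$ of measure at most $K^{-4}$.

When $\phi_t<K^{-13}$, every named index has $|h_\omega-\hat h_\omega|\le2K^{-13/2}$. Since $q_{jb}=-K^2(h_{(j,b,+)}+h_{(j,b,-)})$, the claims $\hat t$ and $\hat q_{j1}$ are then correct to within $K^{-4}$. Discard also the times within $K^{-4}$ of a slot boundary. The discarded set has total measure at most $(2S+1)K^{-4}\le K^{-3}$. At every remaining time, $\hat t$ lies in the true slot.

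By the second rule, each $q_{j1}$ changes by at most $K^{-3}$ on $[n/K,t_0]$. Let $v_j$ be the integer nearest to $K^2q_{j1}(t_0)$. The slot of each pair $\{j,j'\}$ contains a remaining time, and the vertices claimed at that time must be $v_j$ and $v_{j'}$. By the third rule they are adjacent. This produces a clique, which proves the claim.

Now take any policy. Truncating it at time $K$ loses at most $e^{-K}$, so assume $\tau\le K$. By (A-7), on $\mathcal G$,
$$a^{-1}(A_\tau)\le\tau-K^{-80}\,\mathbf 1\{\tau\ge t_0\}+O(K^{-82}).$$
Use the stopping time $A_\tau$ in the definition of $J^\circ$, and use $\mathbb EV^2\le2$ off $\mathcal G$. This gives
$$\mathbb EV+K^{-80}\,\mathbb E[V;\tau\ge t_0]\le J^\circ+O(K^{-82}).$$
Also,
$$\mathbb E[V;\tau<t_0]\le\mathbb E\max(1,L_{\tau\wedge t_0})\le1+O(\sqrt{t_0})\le1+c_2/4 .$$
So either $\mathbb EV\le J^\circ-c_2/4$ or $\mathbb E[V;\tau\ge t_0]\ge c_2/2$. Taking the supremum over policies, for large $K_0$,
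$$2\Pi\le J^\circ-c_2K^{-80}/4. \tag{A-9}$$

*Step 6: conclusion.* Estimate $\Pi$ to within $\varepsilon=K^{-81}$ for the given graph and for the complete graph on the same vertices. For the complete graph, (A-8) applies, and (A-7) with $\Phi\ge0$ gives the matching bound $2\Pi\le J^\circ+O(K^{-82})$. By (A-8) and (A-9), comparing the two estimates decides whether the given graph has a clique of size $n$.

Here $N/\varepsilon=D^{O(1)}$ and $m=4n+2$. The hypotheses $\omega$ have total prior probability $2n\kappa^2<\sqrt\varepsilon$. The theorem now follows from the result of Chen et al. (2006). □
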